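# Single-Node Interventions Suffice for Causal Discovery in a Generic Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data pooled from several subpopulations follow a mixture of $K$ causal directed acyclic graphs (DAGs) on $n$ nodes. Varıcı et al. showed that conditional independence tests may need interventions on $d+1$ nodes to find the $d$ parents of a node in such a mixture. Their algorithm uses $O(n^2)$ interventions, which are larger still when the components form cycles with one another. This paper determines the required size when the learner may use the full interventional distributions, for finite-valued variables and all parameters outside a null set. First, if the mechanisms of at least $9K$ nodes vary across the components, then $n$ **single-node** interventions suffice, whatever the degrees and cycles. They identify every component DAG, its mechanisms, and its weight. Next, with $n$ varying nodes, interventions of size $s$ suffice for up to $\Omega(n/s)^s$ components and can fail for $2(en/s)^s$ components, whatever method is used. This gives the optimal size within a constant factor for all $n$, $K$, and $d$. Finally, a two-round algorithm finds the edges of every generic mixture with $n+K^{O(1)}$ interventions of size $O(\log K)$.

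## 1 Introduction

When a population consists of hidden subtypes, each subtype may have its own causal graph. The hidden label then confounds all variables whose mechanisms differ between subtypes. The graphs may also order the variables in incompatible ways. Both effects limit what can be learned from conditional independence (CI) tests.

Varıcı, Katz, Wei, Sattigeri, and Tajer [1] initiated the study of interventions in this model. They seek the *true edges*, meaning those present in some component. Let $\mathrm{pa}_{\rm m}(i)$ be the union of the parent sets of node $i$. Their main theorem states that size $|\mathrm{pa}_{\rm m}(i)|+1$ is sufficient, and in the worst case necessary, for deciding by CI tests whether $j\to i$ is a true edge [1, Theorem 1]. Their algorithm uses $O(n^2)$ interventions of size up to $|\mathrm{pa}_{\rm m}(i)|+\tau_i+1$, where $\tau_i$ counts the nodes needed to break the cycles among the ancestors of $i$ [1, Theorem 4]. Even with two components, these sizes can be of order $n$.

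We ask whether such large interventions are required by the mixture or only by CI testing. The answer depends on the number of components. We consider finite-valued variables and *generic* parameters, which form a set of full measure. The component graphs are unrestricted. Our results are the following.

- **Single-node interventions:** If at least $9K$ mechanisms vary, the observational distribution and the $n$ single-node interventions determine the whole mixture. The number of components need not be known.
- **Intervention size:** Size $s$ suffices once order $sK^{1/s}$ mechanisms vary. A matching lower bound shows that, for large $K$, size $|\mathrm{pa}_{\rm m}(i)|+1$ is necessary for *every* method. This extends the necessity result of [1] beyond CI tests.
- **Optimal size:** When all $n$ mechanisms vary, the size needed at a node with $d$ other parents has order
$$\min\left\{d+1,\ \left\lceil\frac{\log 2K}{\log(2+n/\log 2K)}\right\rceil\right\}.$$
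- **Algorithm:** However many mechanisms vary, $n+K^{O(1)}$ interventions of size $O(\log K)$ recover the true edges. Neither bound involves the degrees or $\tau_i$.

These results concern experimental cost. Our procedure takes exponential time and, unlike that of [1], does not cover continuous variables.

**Mixtures of DAGs.** Observational CI relations in mixtures are studied in [2, 3]. Generic identifiability of latent class models is treated in [4]. Gordon et al. [5] identify mixtures of Bayesian networks on a known sparse graph. Closest to our setting, Mazaheri et al. [6] use rank constraints in place of CI tests. They generically recover the Markov equivalence class of a sparse DAG shared by all components. Our graphs may be dense and differently ordered, and we recover each of them exactly. Mixtures of unknown interventions on one causal model are considered in [7, 8].

**Intervention size for a single graph.** For one DAG without confounding, $n-1$ single-node interventions suffice [9]. Larger interventions appear in CI-based discovery with cycles and confounders [10, 11], and in discovery under weakened faithfulness [12].

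**Identifiability through tangent spaces.** Our proof follows the tangential contact locus method of Chiantini and Ottaviani [13] and the related Hessian criterion [14]; see also [15]. We also borrow the idea of degenerating mixture components to the words of an error-correcting code [16, 17, 18]. The new steps are a rank bound for interventional distributions that holds for arbitrary topological orders (Lemma 4), and the use of an intervention on a source node to reduce the second-order condition to that rank bound.

## 2 Preliminaries and definitions

### 2.1 Mixture model

Let $V=[n]$. Node $v$ takes values in a finite set $\mathcal X_v\supseteq\{0,1\}$, and $\mathcal X=\prod_v\mathcal X_v$. For DAGs $G_1,\dots,G_K$ on $V$, let $\mathrm{pa}_\ell(v)$ be the parent set of $v$ in $G_\ell$. Put $\mathrm{fa}_\ell(v)=\mathrm{pa}_\ell(v)\cup\{v\}$ and $\mathrm{pa}_{\rm m}(v)=\bigcup_\ell\mathrm{pa}_\ell(v)$. Different components may have the same edge set. Logarithms are in base 2, and $\binom{a}{\le s}=\sum_{k=0}^s\binom ak$.

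**Definition 1 (Structure and parameter).** A *structure* $S$ consists of DAGs $G_1,\dots,G_K$ and a set $\Delta\subseteq V$ of *varying nodes*. Nodes outside $\Delta$ have the same parents in all components, and $\Delta=\emptyset$ if $K=1$. A *parameter* $\theta$ consists of a probability vector $(r_1,\dots,r_K)$ and conditional probability tables
$$f_{\ell v}(x)=p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)}),$$
where $f_{\ell v}=f_v$ does not depend on $\ell$ for $v\notin\Delta$. A *mixture* is a pair $(S,\theta)$.

Deleting one entry from each probability vector in $\theta$ leaves its *free coordinates*. Their number is $\dim S$.

**Definition 2 (Generic mixture).** A mixture is *generic* if its free coordinates are algebraically independent over $\mathbb Q$.

For every structure, Lebesgue-almost every parameter is generic. In a generic mixture all probabilities are positive, and $f_{\ell v}$ depends on exactly the variables in $\mathrm{fa}_\ell(v)$. Each mechanism is either shared by all components or differs between every two of them.

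### 2.2 Intervention model

We use the stochastic hard interventions of [1]. An intervention on $I\subseteq V$ replaces the mechanism of each $v\in I$, in every component, by a known distribution $q_v$ of full support. The resulting distribution is $M_I(x)\prod_{v\in I}q_v(x_v)$, where
$$M_I(x)=\sum_{\ell=1}^K r_\ell\prod_{v\notin I}f_{\ell v}(x).\tag{1}$$
Knowing this distribution is therefore equivalent to knowing $M_I$. The observational distribution $M_\emptyset$ is always available.

### 2.3 Causal discovery objectives

The first objective, as in [1], is to find the sets $\mathrm{pa}_{\rm m}(i)$. The second is to find $(S,\theta)$ up to relabeling the components. We want methods that succeed on every generic mixture with interventions as small as possible. Thus genericity takes the place of the faithfulness assumption of [1].

## 3 Interventions for causal discovery of a generic mixture

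We first show that single-node interventions locate the varying nodes. Let $\rho_v=M_\emptyset/M_{\{v\}}$, and let $\mathrm{dep}(v)$ be the set of variables on which $\rho_v$ depends. Define
$$\hat\Delta=\{v:\ \mathrm{dep}(v)=\mathrm{dep}(u)\text{ for some }u\ne v\}.$$

**Lemma 1 (Varying nodes).** *In a generic mixture, $\hat\Delta=\Delta$ if $|\Delta|\ge2$, and $\hat\Delta=\emptyset$ otherwise. Moreover, $\rho_v=f_v$ for $v\notin\Delta$, and $\mathrm{pa}_{\rm m}(v)=\mathrm{dep}(v)\setminus\{v\}$ for $v\notin\hat\Delta$.*

The difficulty is therefore confined to $\Delta$. Our main result relates the intervention size to $|\Delta|$ and $K$. Set
$$N(K,1)=9K,\qquad N(K,s)=8\left\lceil s(2K)^{1/s}\right\rceil\quad(s\ge2).$$
For $R\subseteq V$, let
$$\mathcal F(R,s)=\{I\subseteq V:|I|\le1\}\cup\{I\subseteq R:|I|\le s\}.$$

**Theorem 1 (Intervention sizes).** *Let $K\ge2$ and $s\ge1$.*

*(i) **Sufficiency:** Let $(S,\theta)$ be a generic mixture of $K$ DAGs, and let $R\subseteq\Delta$ have at least $N(K,s)$ nodes. Let $(S',\theta')$ be a mixture, with any number of components, that has the same $M_I$ for all $I\in\mathcal F(R,s)$. If $\theta'$ is generic, or if $\dim S'\le\dim S$, then the two mixtures are equal up to relabeling.*

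*(ii) **Necessity:** Let $n\ge s+2$ and $K\ge2\binom{n-1}{\le s}$. There are $K$-component structures $S^-$ and $S^+$ on $n$ binary variables, with $\Delta=V$, and nodes $i,j$ with the following properties. Both structures have $|\mathrm{pa}_{\rm m}(i)\setminus\{j\}|=s$. The edge $j\to i$ is true in $S^+$ but not in $S^-$. Outside any prescribed null sets, there are parameters $\theta^-$ and $\theta^+$ that give the same $M_I$ for all $|I|\le s$.*

Part (i) gives a learning rule: among all mixtures that fit the distributions, the true one is the unique mixture with the fewest free coordinates. Part (ii) applies to every method, even one that sees all interventions of size at most $s$ together. No assumption that discards only a null set of parameters can remove this obstruction.

The case $s=1$ deserves its own statement.

**Theorem 2 (Intervention sizes – single nodes).** *Let $K\ge2$ and $n\ge3$.*

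*(i) **Sufficiency:** A generic mixture of $K$ DAGs with $|\Delta|\ge9K$ is identified, in the sense of Theorem 1(i), by the observational distribution and the $n$ single-node interventions.*

*(ii) **Necessity:** If $K\ge2n$, single-node interventions do not determine the true edges of all generic mixtures with $\Delta=V$. For any $K$, no fixed list of fewer than $n-1$ single-node interventions does so.*

Hence the threshold $9K$ is optimal up to a constant factor. For comparison, take the graphs used to prove necessity in [1, Theorem 1], with $K=2$ and $d\ge16$ mixture parents. They have $|\Delta|\ge d+2\ge18$. CI tests need interventions of size $d+1$ on these graphs, whereas size 1 identifies both components for almost every parameter.

We next combine the dependence on $K$ with the dependence on the degree. For $K\ge2$ and $0\le d\le n-2$, consider generic mixtures of $K$ DAGs on $n$ binary variables with $\Delta=V$ and $|\mathrm{pa}_{\rm m}(i)\setminus\{j\}|\le d$. Let $\sigma(n,K,d)$ be the least $s\ge1$ for which $(M_I)_{|I|\le s}$ determines, within this class, whether $j\in\mathrm{pa}_{\rm m}(i)$.

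**Theorem 3 (Optimal size).** *With absolute implied constants,*
$$\sigma(n,K,d)=\Theta\left(\min\left\{d+1,\ \left\lceil\frac{\log 2K}{\log(2+n/\log 2K)}\right\rceil\right\}\right).$$
*Moreover, if $a>0$ is a fixed non-integer and $n$ is large enough, then*
$$\sigma(n,\lceil n^a\rceil,d)=\min\{d+1,\lceil a\rceil\}.$$

The value $d+1$ from [1] is thus the limit of $\sigma(n,K,d)$ as $K\to\infty$.

## 4 Learning algorithm and its analysis

Theorem 1 needs enough varying nodes. When there are too few, we can afford to intervene on nearly all of them, in the spirit of [1, Lemma 2(iii)]. Together the two cases cover every structure.

### 4.1 A two-round algorithm

**Algorithm 1.** The input is an upper bound $K\ge2$ on the number of components. Let $s_*=\lceil\log2K\rceil$.

- **Step 1: Locating the varying nodes.** Perform all single-node interventions and compute $\hat\Delta$. For $i\notin\hat\Delta$, report the parent set $\mathrm{dep}(i)\setminus\{i\}$.
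- **Step 2: Many varying nodes.** If $N(K,s)\le|\hat\Delta|$ for some $s\le s_*$, take the least such $s$ and any $R\subseteq\hat\Delta$ of size $N(K,s)$. Perform the remaining interventions in $\mathcal F(R,s)$. Return a mixture of least dimension that fits the distributions, and stop.
- **Step 3: Few varying nodes.** Otherwise, for each $i\in\hat\Delta$, intervene on $\hat\Delta\setminus\{i\}$. Report as parents of $i$ the variables other than $i$ on which $M_{\hat\Delta\setminus\{i\}}/\prod_{v\notin\hat\Delta}\rho_v$ depends.

### 4.2 Guarantees of the algorithm

**Theorem 4 (Guarantees for all generic mixtures).** *For every generic mixture with at most $K$ components, Algorithm 1 finds all true edges using $n+K^{O(1)}$ interventions of size less than $16s_*$. If $|\Delta|\ge16s_*$, it finds the entire mixture with interventions of size at most $s_*$. If $|\Delta|\ge9K$, it does so with the $n$ single-node interventions alone.*

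The exact fit in Step 2 has a consistent sample version. In the setting of Theorem 1(i), draw $\nu$ independent samples for each $I\in\mathcal F(R,s)$. Let $\hat M$ be the empirical estimate of $M=(M_I)_{I\in\mathcal F(R,s)}$.

**Theorem 5 (Consistency).** *Fix $\bar K\ge K$. Among mixtures with at most $\bar K$ components, choose a minimizer of*
$$\|\hat M-M(S',\theta')\|_2+\nu^{-1/4}\dim S'.$$
*Its structure equals $S$ up to relabeling with probability tending to one as $\nu\to\infty$.*

## 5 Conclusion

For generic finite-valued mixtures, large interventions are needed only when there are many components relative to the number of varying mechanisms. With at least $9K$ varying mechanisms, the single-node experiments used for one DAG identify all $K$ DAGs. Three questions remain open here: finding an efficient estimator with explicit sample bounds, treating continuous variables, and allowing mechanisms that are shared by some but not all components.

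## Appendix A: Auxiliary results

We repeatedly use **specialization**: a polynomial over $\mathbb Q$ in the free coordinates that is nonzero at one parameter is nonzero at every generic parameter. Applied to minors, this shows that vectors with such polynomial entries are independent at every generic parameter once they are independent at one parameter.

A *derivation* is a $\mathbb Q$-linear map $D:\mathbb R\to\mathbb R$ with $D(ab)=aD(b)+bD(a)$. It obeys the chain rule for polynomials over $\mathbb Q$. We apply derivations to vectors and tables entrywise.

**Lemma 2 ([19, Chapter VIII, §5]).** *Let $\mathbb F$ be a subfield of $\mathbb R$, and let $z_1,\dots,z_p\in\mathbb R$ be algebraically independent over $\mathbb F$. For any $a_1,\dots,a_p\in\mathbb R$, there is a derivation that vanishes on $\mathbb F$ and satisfies $Dz_k=a_k$ for all $k$.*

In particular, a number annihilated by every derivation that vanishes on $\mathbb F$ is algebraic over $\mathbb F$.

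**Lemma 3 (Codes).** *Let $K\ge2$. Put $b=2K-1$ if $s=1$, and $b=\lceil s(2K)^{1/s}\rceil$ if $s\ge2$. Then $\binom bs\ge2K-1$, and there are $K$ binary words of length $N(K,s)$ with pairwise Hamming distance at least $2b+2$.*

*Proof.* For $s=1$, choose a power of two $a$ with $K/2\le a<K$. The value tables of the $2a$ affine functions on $\mathbb F_2^{\log a}$ have length $a$ and pairwise distance at least $a/2$. Repeating each table $\lceil8K/a\rceil$ times gives distance at least $4K$ and length less than $9K$. Pad with zeros.

For $s\ge2$, we have $2^b\ge\binom bs\ge(b/s)^s\ge2K$. By Hoeffding's inequality, the fraction of $\{0,1\}^{8b}$ in a ball of radius $2b+1$ is at most
$$\exp\left(-\frac{(2b-1)^2}{4b}\right)<e^{1-b}\le\frac1K.$$
The words can therefore be chosen greedily. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 1

For $v\notin\Delta$, equation (1) gives $\rho_v=f_v$. So $\mathrm{dep}(v)=\mathrm{fa}_\ell(v)$ for every $\ell$.

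For $v\in\Delta$, we claim that
$$\mathrm{dep}(v)=U:=\bigcup_\ell\bigcup_{u\in\Delta}\mathrm{fa}_\ell(u).$$
The shared factors cancel in $\rho_v$, so $\mathrm{dep}(v)\subseteq U$. For $j\in U$, specialization reduces the converse to finding one parameter with positive tables at which $\rho_v$ depends on $x_j$.

If $j\in\mathrm{fa}_k(v)$ for some $k$, set $r_k=1$, so that $\rho_v=f_{kv}$. Otherwise $j\ne v$, and $j\in\mathrm{fa}_k(u)$ for some $k$ and some $u\in\Delta\setminus\{v\}$. Take equal weights and uniform tables, with two exceptions. Let $f_{kv}$ be a function of $x_v$ with $f_{kv}(0)\ne1/|\mathcal X_v|$. Let $f_{ku}$ be a function of $(x_u,x_j)$ that depends on $x_j$. At $x_v=0$,
$$\rho_v(x)=\frac{f_{ku}(x)f_{kv}(0)+c/|\mathcal X_v|}{f_{ku}(x)+c},\qquad c=\frac{K-1}{|\mathcal X_u|}.$$
This is strictly monotone in $f_{ku}(x)$, which proves the claim.

Two distinct nodes outside $\Delta$ cannot have equal sets $\mathrm{dep}$, since each would be a parent of the other. Nor can $v\notin\Delta$ have $\mathrm{dep}(v)=U$. In that case $v\in U$, so some component has an edge $v\to u$ with $u\in\Delta$. But $u\in U=\mathrm{dep}(v)$ gives $u\to v$ in that component too.

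This proves the statement about $\hat\Delta$. Finally, if $\Delta=\{v\}$, then $U=\mathrm{pa}_{\rm m}(v)\cup\{v\}$. ∎

### B.2 Two independence lemmas

In this subsection $(S,\theta)$ and $R$ are as in Theorem 1(i), and $\Delta=V$. Write $\mathcal F=\mathcal F(R,s)$. Fix a topological order $\prec_\ell$ of each $G_\ell$. By Lemma 3, fix $c_1,\dots,c_K\in\{0,1\}^V$ whose restrictions to $R$ have pairwise distance at least $2b+2$.

For a function $h$ on $\mathcal X$, define vectors indexed by $(I,x)\in\mathcal F\times\mathcal X$:
$$P_\ell(I,x)=r_\ell\prod_{w\notin I}f_{\ell w}(x),\qquad P_\ell[v:h](I,x)=\mathbf 1\{v\notin I\}\,r_\ell\,h(x)\prod_{w\notin I\cup\{v\}}f_{\ell w}(x).$$
The entries with first index $I$ form *block $I$*. Note that $M=\sum_\ell P_\ell$.

Call $h$ *$(\ell,v)$-admissible* if it depends only on the variables $w\preceq_\ell v$ and sums to zero over $x_v$. It may depend on predecessors of $v$ that are not parents of $v$.

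**Lemma 4 (Rank bound).** *Fix $u\in V$. Let $a_\ell\in\mathbb R$, and let each $h_{\ell v}$ be $(\ell,v)$-admissible. If*
$$\sum_\ell\Big(a_\ell P_\ell+\sum_vP_\ell[v:h_{\ell v}]\Big)\tag{2}$$
*vanishes on every block $I\in\mathcal F$ with $u\notin I$, then all $a_\ell$ and all $h_{\ell v}$ are zero.*

*Proof.* Let $R'=R\setminus\{u\}$. We use only blocks $I\subseteq R'$. On $R'$ the words $c_\ell$ have pairwise distance at least $2b+1$. The nonzero factors $r_\ell$ do not affect independence, so we drop them.

**Step 1: A basis.** For $y\in\mathcal X\setminus\{c_\ell\}$, let $v$ be the $\prec_\ell$-last node at which $y$ differs from $c_\ell$. Let $y^-$ be $y$ with coordinate $v$ reset to $c_\ell(v)$. Both $v$ and $y^-$ depend on $\ell$. Put
$$h_{\ell,y}(x)=\mathbf 1\{x_w=y_w\ \forall w\preceq_\ell v\}-\mathbf 1\{x_w=y^-_w\ \forall w\preceq_\ell v\}.$$
For fixed $\ell$ and $v$, these functions form a basis of the $(\ell,v)$-admissible functions. Let $W_{\ell,y}=P_\ell[v:h_{\ell,y}]$ and $W_{\ell,c_\ell}=P_\ell$. By specialization, it suffices to prove that these $K|\mathcal X|$ vectors are independent at one parameter.

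Define
$$B_\ell(x)=\{w\in R':x_w\ne c_\ell(w)\},\qquad A_\ell(y)=B_\ell(y^-),\qquad A_\ell(c_\ell)=\emptyset.$$
Thus $A_\ell(y)$ is $B_\ell(y)$ with at most one element removed. The *level* of $(\ell,y)$ is $\min\{s,|A_\ell(y)|\}$.

**Step 2: A degeneration.** Fix numbers $\alpha_{\ell w}>0$, to be chosen in Step 3. For small $\varepsilon>0$, specialize $f_{\ell w}(x)$ to a distribution $t_{\ell w}(x_w)$ that gives mass $\varepsilon/\alpha_{\ell w}$ to each value other than $c_\ell(w)$. For $y\ne c_\ell$,
$$\frac{W_{\ell,y}(I,x)}{\prod_{w\prec_\ell v}t_{\ell w}(y_w)}=\mathbf 1\{v\notin I\}\,h_{\ell,y}(x)\prod_{w\in I,\ w\prec_\ell v}\frac1{t_{\ell w}(y_w)}\prod_{w\notin I,\ w\succ_\ell v}t_{\ell w}(x_w).$$
The first product on the right has order $\varepsilon^{-|I\cap A_\ell(y)|}$. If $(\ell,y)$ has level $k$, then $|I\cap A_\ell(y)|\le k$ in every block. So after multiplication by $\varepsilon^k$, the vector has a limit $W^0_{\ell,y}$ as $\varepsilon\to0$. This limit vanishes on blocks with $|I|<k$. On blocks with $|I|=k$,
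$$W^0_{\ell,y}(I,\cdot)=\mathbf 1\{I\subseteq A_\ell(y)\}\Big(\prod_{w\in I}\alpha_{\ell w}\Big)(\delta_y-\delta_{y^-}),\tag{3}$$
where $\delta_y$ is the point mass at $y$. The vector $W_{\ell,c_\ell}$ converges without rescaling. Its limit satisfies (3) with $k=0$ and with $\delta_{y^-}$ omitted.

Independence is an open condition, so it suffices to prove that the limits are independent.

**Step 3: Choice of $\alpha$.** For $A\subseteq R'$, let $e^k_\ell(A)$ be the vector indexed by the $k$-subsets $I$ of $R'$ with entries $\mathbf 1\{I\subseteq A\}\prod_{w\in I}\alpha_{\ell w}$. We choose $\alpha$ with the following property.

$(*)$ If $|A|\ge b$, then $e^s_\ell(A)$ is not in the span of any $2K-2$ vectors of the form $e^s_{\ell'}(B)$ with $\ell'\ne\ell$.

To see that this is possible, fix $\ell$, $A$, the numbers $\alpha_{\ell'w}$ with $\ell'\ne\ell$, and the $2K-2$ vectors. There are $\binom{|A|}s\ge2K-1$ coordinates $I\subseteq A$. Hence some nonzero linear form in these coordinates annihilates all the fixed vectors. Its value at $e^s_\ell(A)$ is a nonzero polynomial in $(\alpha_{\ell w})_w$. There are finitely many choices of indices and sets, so by Fubini's theorem almost every $\alpha$ satisfies $(*)$.

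**Step 4: Independence of the limits.** Suppose that $\sum_{\ell,y}\beta_\ell(y)W^0_{\ell,y}=0$ nontrivially. Let $k$ be the least level with a nonzero coefficient. Vectors of higher level vanish on blocks of size $k$. We restrict to those blocks and reset the higher-level coefficients to zero. By (3), for every $x\in\mathcal X$,
$$\sum_\ell\Big(\beta_\ell(x)\,e^k_\ell(A_\ell(x))-\gamma_\ell(x)\,e^k_\ell(B_\ell(x))\Big)=0,\qquad\gamma_\ell(x)=\sum_{y\ne c_\ell:\ y^-=x}\beta_\ell(y).\tag{4}$$
If $y^-=x$, then $y$ is strictly farther from $c_\ell$ than $x$ in Hamming distance on $V$, and $B_\ell(y)\supseteq B_\ell(x)$.

Suppose first that $\beta_\ell(x)\ne0$ for some $\ell$ and $x$ with $|B_\ell(x)|>b$. Fix this $\ell$, and take such an $x$ farthest from $c_\ell$. Then $\gamma_\ell(x)=0$. Also $|A_\ell(x)|\ge b\ge s$, so $k=s$. Now (4) contradicts $(*)$.

Therefore each $\beta_\ell$, and hence each $\gamma_\ell$, is supported on $\{x:|B_\ell(x)|\le b\}$. These $K$ sets are disjoint, because the words have distance at least $2b+1$ on $R'$. Choose $\ell$ with $\beta_\ell\not\equiv0$, and take $x$ in its support farthest from $c_\ell$. Equation (4) becomes $\beta_\ell(x)e^k_\ell(A_\ell(x))=0$. This is impossible, since $|A_\ell(x)|\ge k$. ∎

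**Lemma 5 (Components in the span).** *Let $P=\sum_\ell\lambda_\ell P_\ell$. Suppose there are $u\in V$ and $\kappa\in\mathbb R$ such that $P(\emptyset,x)=\kappa P(\{u\},x)$ whenever $x_u=0$. Then at most one $\lambda_\ell$ is nonzero.*

*Proof.* Restrict all functions to $x_u=0$, and put $g_\ell=\prod_{w\ne u}f_{\ell w}$. The hypothesis is
$$\sum_\ell\lambda_\ell r_\ell(f_{\ell u}-\kappa)g_\ell=0.\tag{5}$$
Consider the functions $g_\ell$ for all $\ell$, together with $f_{\ell u}g_\ell$ for those $\ell$ in which $u$ has a parent $j_\ell$. We claim that they are independent.

For $w\ne u$, specialize $f_{\ell w}$ to $t_{\ell w}$ as above, with $\alpha_{\ell w}=1$. When $j_\ell$ exists, specialize $f_{\ell u}$ at $x_u=0$ to $\mathbf 1\{x_{j_\ell}=1-c_\ell(j_\ell)\}$. As $\varepsilon\to0$, the function $g_\ell$ of $x_{V\setminus\{u\}}$ tends to the point mass at $c_\ell$. The function $\varepsilon^{-1}f_{\ell u}g_\ell$ tends to the point mass at $c_\ell$ with coordinate $j_\ell$ flipped. These points are distinct, since the words have distance at least 3 outside $u$. This proves the claim.

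By (5), $\lambda_\ell\ne0$ now forces $u$ to be a source of $G_\ell$ with $f_{\ell u}(0)=\kappa$. By genericity, this holds for at most one $\ell$. ∎

### B.3 Proof of Theorem 1

**Proof of sufficiency.** Primes denote objects of $(S',\theta')$. In Steps 1–3 we assume that $\theta'$ is generic and that $\Delta=\Delta'=V$.

**Step 1: A common tangent space.** Multiply the weights of both mixtures by one positive number transcendental over $\mathbb Q(\theta,\theta')$. This preserves $M=M'$ and does not affect Lemmas 4 and 5. In each mixture, all the weights and free table entries are now algebraically independent. We use them as coordinates.

Let $T=\{DM: D\text{ a derivation}\}$. By the chain rule and Lemma 2, $T$ is the real span of the partial derivatives of $M$ in the unprimed coordinates. It is equally the span of the partial derivatives in the primed coordinates. Thus $T$ is spanned by the vectors $P_\ell$ and $P_\ell[v:h]$, where $h$ is a rational-valued function of $x_{\mathrm{fa}_\ell(v)}$ that sums to zero over $x_v$. It is also spanned by their primed counterparts. In particular, every element of $T$ has the form (2).

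Fix a primed component $\mu$. Choose a derivation $D$ with $Dr'_\mu=r'_\mu$ that annihilates all other primed coordinates. It fixes the primed spanning vectors of component $\mu$ and annihilates the rest. By the product rule,
$$DM=P'_\mu\qquad\text{and}\qquad DT\subseteq T.\tag{6}$$

**Step 2: $D$ annihilates the unprimed tables.** Fix $\ell$ and omit it from the notation. Let $u$ be the first node in its order, so $f_u$ depends only on $x_u$. Each $Df_v$ is admissible at $v$, because $\sum_{x_v}Df_v=D1=0$.

Choose a nowhere-zero, rational-valued function $h$ of $x_u$ with sum zero. Consider
$$Z=D\big(P[u:h]\big)-\frac{Dr}{r}P[u:h]-\sum_{v\ne u}P\Big[v:\frac h{f_u}Df_v\Big].$$
The first two terms lie in $T$ by (6). The functions $(h/f_u)Df_v$ are admissible, since $u$ precedes $v$. So $Z$ has the form (2).

By the product rule, $Z$ vanishes on every block that does not contain $u$. Lemma 4 then gives $Z=0$ on all blocks. In block $\{u\}$ the first two terms are zero, and we obtain
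$$r\,\frac h{f_u}\,D\Big(\prod_{w\ne u}f_w\Big)=0.$$
Hence $D(\prod_{w\ne u}f_w)=0$. Summing out the variables after $v$ gives $D(\prod_{u\prec w\preceq v}f_w)=0$ for every $v$. Taking ratios of consecutive products shows that $Df_v=0$ for all $v\ne u$.

Next fix $v\ne u$ and a nowhere-zero, rational-valued function $\tilde h$ of $x_v$ with sum zero. The vector
$$D\big(P[v:\tilde h]\big)-\frac{Dr}rP[v:\tilde h]-P\Big[v:\tilde h\,\frac{Df_u}{f_u}\Big]$$
again has the form (2). Since $Df_w=0$ for $w\ne u$, it vanishes on blocks that do not contain $u$. By Lemma 4 it is zero. In block $\{u\}$ its first two terms cancel, leaving
$$r\,\tilde h\,\frac{Df_u}{f_u}\prod_{w\ne u,v}f_w=0.$$
So $Df_u=0$ as well.

**Step 3: Matching the components.** By (6) and Step 2,
$$P'_\mu=\sum_\ell\frac{Dr_\ell}{r_\ell}P_\ell.$$
Apply Lemma 5 with $u$ a source of $G'_\mu$ and $\kappa=f'_{\mu u}(0)$. Since $P'_\mu\ne0$, we get $P'_\mu=\lambda_\mu P_{\pi(\mu)}$ for some index $\pi(\mu)$ and some $\lambda_\mu\ne0$. Dividing block $\emptyset$ by block $\{v\}$ gives $f'_{\mu v}=f_{\pi(\mu)v}$ for every $v$.

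Distinct generic components have distinct tables, so $\pi$ is injective. The $P_\ell$ are independent by Lemma 4, and $\sum_\mu P'_\mu=\sum_\ell P_\ell$. Hence $\pi$ is a bijection and every $\lambda_\mu=1$. The weights and tables therefore agree.

**Step 4: Shared mechanisms.** Now let $\Delta$ be arbitrary, with $\theta'$ still generic. Since $|\Delta|\ge2$, Lemma 1 gives $\Delta'=\Delta$ and $f'_v=f_v$ for $v\notin\Delta$.

Fix an assignment $z$ to $V\setminus\Delta$. For $I\in\mathcal F$ with $I\subseteq\Delta$, divide $M_I$ by $\prod_{v\notin\Delta}f_v$ and evaluate at $z$. The results are the functions (1) of a *reduced mixture* on $\Delta$, with the same weights and the induced DAGs. Its tables consist of rows of the original tables. So it is generic, and all its nodes vary. The same holds for the primed mixture.

Steps 1–3 give a bijection $\pi_z$ that matches the weights and tables of the two reduced mixtures. The weights are distinct, so $\pi_z$ does not depend on $z$. Thus the full tables agree. Generic tables determine the parent sets, so the DAGs agree too.

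**Step 5: Competitors of no larger dimension.** Finally, let $\theta'$ be arbitrary, with $\dim S'\le\dim S$. Let $D$ be any derivation that vanishes on the field $\mathbb Q(M)$ generated by the entries of $M$. It annihilates $f_v=\rho_v$ for $v\notin\Delta$. In each reduced mixture of $(S,\theta)$,
$$0=\sum_\ell\Big(\frac{Dr_\ell}{r_\ell}P_\ell+\sum_vP_\ell[v:Df_{\ell v}]\Big).$$
By Lemma 4, $D$ annihilates all of $\theta$. By Lemma 2, $\theta$ is algebraic over $\mathbb Q(M)$, which is contained in $\mathbb Q(\theta')$. So $\mathbb Q(\theta')$ has transcendence degree at least $\dim S\ge\dim S'$. Hence $\theta'$ is generic, and Step 4 applies. ∎

**Proof of necessity.** Let $j=1$, $i=s+2$, and $Q=\{2,\dots,s+1\}$. In $S^+$, every component is the complete DAG with order $1,\dots,n$. Obtain $S^-$ by deleting $1\to i$ from every component. Parameters of $S^-$ are also parameters of $S^+$.

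**Step 1: Coordinates for the distributions.** For $v\in V$ and $J\subseteq[v-1]$ with $|J|\le s$, define
$$w_{\ell,v,J}=\prod_{u<v,\ u\notin J}f_{\ell u},\qquad C_{v,J}=\frac{\sum_\ell r_\ell\,w_{\ell,v,J}\,f_{\ell v}}{\sum_\ell r_\ell\,w_{\ell,v,J}}.$$
Each $C_{v,J}$ is a conditional distribution of $x_v$ given $x_{<v}$. Telescoping gives
$$M_I=\prod_{v\notin I}C_{v,\,I\cap[v-1]}\qquad(|I|\le s).\tag{7}$$
Let $\Psi^\pm$ map an interior parameter of $S^\pm$ to the list of all values $C_{v,J}(x)$ with $x_v=1$, indexed by $(v,J,x_{<v})$. The two maps have the same target space.

**Step 2: $\Psi^-$ is a submersion at generic parameters.** Hold the weights fixed. Since $C_{v,J}$ involves only tables of nodes $u\le v$, the Jacobian is block triangular in $v$. It suffices to show that each diagonal block has full row rank. We use the following fact: at most $K$ linearly independent polynomials over $\mathbb Q$, evaluated at $K$ jointly generic points, give a matrix of full row rank.

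For $v\ne i$, the diagonal block splits according to $x_{<v}$. Up to nonzero row and column factors, each piece is the matrix $(w_{\ell,v,J}(x_{<v}))_{J,\ell}$. Its rows are distinct monomials in the entries $f_u(x)$, $u<v$, evaluated at the $K$ components. There are at most $\binom{n-1}{\le s}\le K$ rows, so the rank is full.

For $v=i$, the table does not depend on $x_1$. The block splits according to $x_Q$, and the rows of each piece are indexed by $(J,x_1)$. For a single component and $a\in\{0,1\}$, write $t_a=f_1(a)$. For $u\in Q$, let $\xi_{u,a}$ be the value of $f_u$ at $x_1=a$ and the given $x_Q$. The numbers $t_1$ and $\xi_{u,a}$ are independent coordinates, and $t_0=1-t_1$. The rows correspond to the polynomials
$$t_a\prod_{u\in B}\xi_{u,a}\quad(B\subseteq Q),\qquad\prod_{u\in B}\xi_{u,a}\quad(\emptyset\ne B\subseteq Q),\qquad a\in\{0,1\},$$
where $B=Q\setminus J$. The second family comes from sets $J\ni1$. It excludes $B=\emptyset$ because $|J|\le s$.

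These polynomials are linearly independent. Indeed, grouping them by their monomial in $\xi$ leaves the independent pairs $\{t_a,1\}$ for $B\ne\emptyset$ and $\{t_0,t_1\}$ for $B=\emptyset$. Their number is $2\binom{s+1}{\le s}\le K$. So this block also has full row rank.

**Step 3: Overlap.** Fix a generic parameter of $S^-$. Since $\Psi^+$ restricts to $\Psi^-$, both maps are submersions at this point, with the same value. Locally, each is a coordinate projection onto a neighborhood of that value. By Fubini's theorem, almost every point of a small common neighborhood has a preimage under each map outside the prescribed null set. By (7), two such preimages give the same $M_I$ for all $|I|\le s$. ∎

### B.4 Proof of Theorem 2

Part (i) and the first claim of part (ii) are Theorem 1 with $s=1$, since $2\binom{n-1}{\le1}=2n$.

For the last claim, label two untargeted nodes 1 and 2. Take a generic mixture of complete DAGs with order $1,\dots,n$ and $\Delta=V$. In each component, refactor the joint distribution $f_{\ell1}f_{\ell2}$ in the order $2,1$. The new free coordinates generate the same field and are equally numerous, so they are generic. The true edge $1\to2$ has been reversed, but $M_I$ is unchanged whenever $I\cap\{1,2\}=\emptyset$. ∎

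### B.5 Proof of Theorem 3

We first check that $\sigma\le d+1$, following [1]. For $I$ containing $j$ but not $i$, sum $M_I$ over the variables outside $I\cup\{i\}$. If $j\notin\mathrm{pa}_{\rm m}(i)$, the choice $I=\mathrm{pa}_{\rm m}(i)\cup\{j\}$ gives $\sum_\ell r_\ell f_{\ell i}$, which does not depend on $x_j$. If $j\in\mathrm{pa}_k(i)$, the sum depends on $x_j$ for every such $I$. To see this, specialize to $r_k=1$ with $x_i$ a copy of $x_j$ in component $k$. So interventions of size at most $d+1$ decide the question.

Theorem 1 gives two further bounds:
$$\sigma\le s\ \text{ if }N(K,s)\le n,\qquad\sigma>s\ \text{ if }1\le s\le d\text{ and }2\tbinom{n-1}{\le s}\le K.\tag{8}$$
For $K=\lceil n^a\rceil$ with $a$ a fixed non-integer, we have $N(K,\lceil a\rceil)=o(n)$ and $\binom{n-1}{\le\lfloor a\rfloor}=o(K)$. This proves the exact formula.

For the general formula, put $L=\log2K\ge2$, $z=n/L$, $\lambda=\log(2+z)\ge1$, and $s_0=\lceil L/\lambda\rceil$.

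**Upper bound.** We have $2s_0\le3L$. If $z\ge2400$, then
$$N(K,2s_0)\le32s_0\,2^{L/(2s_0)}\le48L\sqrt{2+z}\le n,$$
so $\sigma\le2s_0$. If $z<2400$, then $\lambda\le12$, and $d+1\le n=O(s_0)$. In both cases $\sigma=O(\min\{d+1,s_0\})$.

**Lower bound.** Let $1\le s\le L/(20\lambda)$, so that $L\ge20$. The function $s\mapsto s\log(e+en/s)$ is increasing, and $1+z\lambda\le(2+z)^2$. Hence
$$\log\tbinom{n-1}{\le s}\le s\log\Big(e+\frac{en}s\Big)\le\frac L{20\lambda}\big(2\lambda+\log(20e)\big)\le\frac L2\le L-2.$$
Thus $2\binom{n-1}{\le s}\le K$. By (8) and $\sigma\ge1$,
$$\sigma\ge\min\left\{d+1,\ \left\lfloor\frac L{20\lambda}\right\rfloor+1\right\}\ge\min\left\{d+1,\ \frac{s_0}{20}\right\}.\qquad∎$$

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4

Step 1 is correct by Lemma 1. If $\hat\Delta=\emptyset$, it finds all true edges. Otherwise $\hat\Delta=\Delta$ and there are at least two components.

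Suppose Step 2 applies. Since $N(K,s)$ is nondecreasing in $K$, Theorem 1(i) shows that the returned mixture is the true one. The additional interventions have size at most $s\le s_*$. Their number is at most
$$\big(eN(K,s)/s\big)^s\le2K(16e)^{s_*}=K^{O(1)}.$$

Since $N(K,s_*)\le16s_*$, Step 3 is reached only if $|\Delta|<16s_*$. It uses $|\Delta|$ interventions of size $|\Delta|-1$. The function it examines is $\sum_\ell r_\ell f_{\ell i}$. Specializing to $r_k=1$ for each $k$ shows that this function depends on exactly the variables in $\mathrm{pa}_{\rm m}(i)\cup\{i\}$.

Finally, if $|\Delta|\ge9K$, then Step 2 takes $s=1$ and needs no additional intervention. ∎

### C.2 Proof of Theorem 5

We have $\|\hat M-M\|_2=O_P(\nu^{-1/2})$. So the true mixture has objective value $\nu^{-1/4}\dim S+O_P(\nu^{-1/2})$.

Every structure of larger dimension has objective value at least $\nu^{-1/4}(\dim S+1)$. Now let $S'$ have dimension at most $\dim S$ and not be a relabeling of $S$. Its parameter set is compact, and by Theorem 1(i) its image does not contain $M$. So its objective value stays above a positive constant with probability tending to one. There are finitely many structures with at most $\bar K$ components, and the claim follows. ∎
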